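# Sharp Performance of Empirical Risk Minimization for Principal Component Regression with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the worst-case prediction error of principal component regression for strongly mixing data, with no model linking the target to the predictors. Our oracle inequality has leading constant one and a remainder whose order does not depend on the mixing rate. Dependence and heavy tails instead set the signal strength that the procedure requires. We find this threshold, including its logarithmic factor. Above it the rate for independent Gaussian data holds, and a constant factor below it the procedure can fail completely.

**Keywords:** principal component regression, oracle inequality, strong mixing, weak factors, heavy tails

## 1 Introduction

Learning theory judges a forecasting rule by how far its risk lies above that of the best rule in a reference class. Brownlees, Guðmundsson and Wang (henceforth BGW) apply this criterion to principal component regression (PCR) with time series.

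Their setting has $T$ sub-Gaussian observations on $p$ predictors, with mixing coefficients that decay like $\exp(-Ch^r)$. The $K$ leading eigenvalues of the predictor covariance matrix are of order $p^\alpha$ and the others are bounded. Let $A_K$ be the loss from using only the first $K$ population principal components. For $\alpha\in(1/2,1]$, Theorem 1 of BGW (n.d.) bounds the excess risk of PCR, with probability $1-T^{-\eta}$, by

$$2A_K+C\Big[\frac1{p^{2\alpha-1}}+\Big(\frac{p}{Tp^\alpha}\Big)^2p^{2/r}+\frac KT\Big]\log T .$$

The revision, BGW (2026), allows $\alpha\in(0,1]$ and obtains a bound equivalent to

$$2A_K+C\Big[1+\Big(1+\frac{(p+\log T)^{1+1/r}}{T}\Big)p^{1-2\alpha}\Big]\frac{K\log T}{T}.\tag{1}$$

We show that, whenever $p^{1-\alpha}(\log T)^{1/r}\le cT$, these bounds can be replaced by

$$(1+p^{-2\alpha})A_K+C\Big[\frac{K+\log T}{T}+\Big(1+\frac pT\Big)\frac{p^{1-2\alpha}}{T}\Big].\tag{2}$$

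### Key features of the analysis

- **Exact rate.** The cost of estimating the components is smaller than in (1) by a factor of at least $K\log T$, and the factor $p^{1/r}$ disappears. No term in the brackets of (2) can be reduced.
- **Exact threshold.** If $p^{1-\alpha}(\log T)^{1/r}\ge CT$, PCR is inconsistent for some process that satisfies the assumptions.
- **Leading constant one.** We bound the absolute difference between the excess risk and $A_K$.
- **Weak assumptions.** We need only strong mixing, with any $r>0$. There is no small-ball condition and no upper bound on the leading eigenvalues. The same rate holds with $m>4$ moments, above a higher threshold that is also sharp.

### Related literature

This paper connects three strands of work. The first studies PCR with independent observations and a correctly specified regression; see Bing et al. (2021), Hucker and Wahl (2023), Zhao (2026) and Kim et al. (2026). The closest result is Theorem 3.2 of Kim et al., whose upper and lower bounds contain the same two spectral sums as our Theorem 1. The rate is therefore not new for independent Gaussian data. Their bounds need no eigenvalue gap and adapt to the coefficient vector, and in those respects they are finer than ours. However, they assume independent observations, independent sub-Gaussian standardized coordinates and a linear conditional mean, and they multiply the approximation error by an unspecified constant. We remove all four restrictions and find where the rate ceases to hold.

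The second strand is the theory of weak factor models, including Onatski (2012), Bai and Ng (2023), Choi and Yuan (2024) and Fan, Yan and Zheng (2024). It mainly concerns estimation and inference within a factor model.

The third studies least squares with dependent data. Ziemann and Tu (2022) and Ziemann et al. (2023) show that mixing can affect the required sample size without affecting the rate. Our results are a counterpart of this principle for estimated regressors. Our proof also uses the representation of an invariant subspace by a quadratic matrix equation, due to Stewart (1973).

Sections 2 and 3 give the framework and assumptions. Section 4 states the main result and Section 5 gives the steps of its proof. Section 6 treats heavy tails and Section 7 concludes. The appendix contains the detailed proofs.

## 2 Basic Framework

Let $\{(Y_t,X_t')'\}$ be a strictly stationary zero-mean process in $\mathbb R\times\mathbb R^p$, observed for $t=1,\dots,T$. Its law may depend on $T$. Let $\widehat V_K$ hold the $K$ leading eigenvectors of $\widehat\Sigma=T^{-1}\sum_tX_tX_t'$. PCR is the constrained empirical risk minimizer

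$$\hat\theta\in\arg\min_{\theta\in\operatorname{col}(\widehat V_K)}\ \frac1T\sum_{t=1}^T(Y_t-X_t'\theta)^2 .$$

Let $R(\theta)=\mathbb E(Y_t-X_t'\theta)^2$ and let $\theta^*$ minimize $R$. We study $R(\hat\theta)-R(\theta^*)$, the excess risk on an observation drawn independently of the sample. This is the criterion of BGW (n.d.). It equals that of BGW (2026) under their Assumption 2(ii).

Write $\Sigma=\mathbb EX_tX_t'=V_K\Lambda_KV_K'+V_R\Lambda_RV_R'$, where the first summand contains the $K$ largest of the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Set $\lambda_{p+1}=0$ and

$$A_K=\theta^{*\prime}V_R\Lambda_RV_R'\theta^*,\qquad \tau_1=\sum_{i>K}\lambda_i,\qquad\tau_2=\sum_{i>K}\lambda_i^2 .$$

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We write $a\lesssim b$ for $a\le Cb$. All constants, and the meaning of "sufficiently large $T$", depend only on the fixed parameters in the assumptions and in the statement at hand.

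## 3 Assumptions

**A.1 (Distribution).** We have $\|U\|_{L_k}\le C_Z\sqrt k$ for all $k\ge2$, both for $U=Y_t$ and for every $U=w'X_t$ with $w'\Sigma w\le1$.

**A.2 (Dependence).** The strong mixing coefficients satisfy $\alpha_{\rm mix}(h)\le\exp(-C_\alpha h^r)$ for all $h\ge1$, where $C_\alpha,r\in(0,\infty)$.

**A.3 (Eigenvalues).** We have $\lambda_K>0$ and $\lambda_{K+1}\le(1-4\kappa)\lambda_K$ for a constant $\kappa\in(0,1/8]$.

**A.4 (Dimensions).** We have $p\le T^{r_p}$ for a constant $r_p$, and $K\le T/(\log T)^{2+2/r}$.

The eigenvalue assumption of BGW implies A.3 once $p$ exceeds a constant. The matrix $\Sigma$ may be singular, and the ratio $\lambda_1/\lambda_K$ is unrestricted. Throughout,

$$L=\log T,\qquad \ell=(\log T)^{1/r},\qquad \psi=\frac{K+\log T}{T}+\frac{\tau_2}{T\lambda_K^2}+\Big(\frac{\tau_1}{T\lambda_K}\Big)^2 .$$

## 4 Main Result

**Theorem 1.** *Let A.1–A.4 hold and fix $\eta,\varepsilon>0$. There are constants $c,C>0$ with the following property. Suppose that either*

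$$\text{(S)}\quad\frac{\ell\,\tau_1}{T\lambda_K}\le c\ \text{ and }\ \frac{\lambda_{K+1}}{\lambda_K}\le T^{-\varepsilon},\qquad\text{or}\qquad\text{(S}'\text{)}\quad\frac{\ell\,\tau_1}{T\lambda_K}\le\frac c{\log T}.$$

*Then, for sufficiently large $T$, with probability at least $1-T^{-\eta}$,*

$$\big|R(\hat\theta)-R(\theta^*)-A_K\big|\le C\Big[\psi+\frac{\lambda_{K+1}}{\lambda_K}\sqrt{A_K\psi}\Big].\tag{3}$$

**Corollary 1.** *Let A.1–A.4 hold with $\lambda_K\ge c_1p^\alpha$ and $\lambda_{K+1}\le c_2$, where $\alpha\in(0,1]$. For every $\eta>0$ there are $c,C>0$ such that, if $p^{1-\alpha}\ell\le cT$ and $T$ is sufficiently large, the excess risk is at most (2) with probability at least $1-T^{-\eta}$.*

*Proof.* We have $\tau_1,\tau_2\lesssim p$. Condition (S′) holds if $p\le\sqrt T$, and otherwise (S) holds with $\varepsilon=\alpha/4$. The last term in (3) is at most $p^{-2\alpha}A_K+C\psi$. ∎

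Assumption 4 of BGW (2026) implies both A.4 and the growth condition of the corollary. The next theorem shows that the rate and the threshold are exact.

**Theorem 2.** *Let A.4 hold, let $p\ge2K$ and $\lambda\ge2$, and fix $\eta>0$. Consider the processes that satisfy A.1 with $C_Z=1$ and A.2, and that have*

$$A_K=0,\qquad\lambda=\lambda_K\le\lambda_1\le16\lambda,\qquad\lambda_{K+1}=\dots=\lambda_p=1 .$$

*There are $c',C'>0$ such that the following hold for sufficiently large $T$.*

*(i) If $\ell p\le C'T\lambda$, an i.i.d. Gaussian process in this class has $R(\hat\theta)-R(\theta^*)\ge c'\psi$ with probability at least $2T^{-\eta}$.*

*(ii) If $\ell p\ge C'T\lambda$, a process in this class with Gaussian marginals and $\mathbb EY_t^2=1$ has $R(\hat\theta)-R(\theta^*)\ge1/2$ with probability $1-o(1)$.*

### Remarks on Theorem 1

First, the worst-case risk jumps at the threshold. Take $K$ fixed and $\lambda_K\asymp p^\alpha$ with $\alpha<1$. When $p^{1-\alpha}\ell/T$ is a small constant, the estimation error is of order $(\log T)^{-2/r}$. When it is a large constant, the error can exceed $1/2$. The reason is that A.2 allows an idiosyncratic shock to persist, on rare occasions, for about $\ell$ periods. One such episode creates a sample eigenvalue of order $\ell p/T$, which can displace a true component.

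Second, the square-root term in (3) cannot be dropped. Take i.i.d. $X_t\sim N(0,\operatorname{diag}(\lambda,1))$ with $\lambda>1$ fixed, $K=1$ and $Y_t=\lambda^{-1/2}X_{1t}+X_{2t}$, so that $A_K=1$. The leading sample eigenvector is proportional to $(1,W)'$, and the delta method gives $\sqrt T\,W\Rightarrow N(0,\lambda/(\lambda-1)^2)$. Since $\hat\theta$ is the projection of $\theta^*$ on this vector, the excess risk is $1-2W/\sqrt\lambda+O(W^2)$. Hence

$$\sqrt T\,\big(R(\hat\theta)-R(\theta^*)-A_K\big)\Rightarrow N\big(0,\,4/(\lambda-1)^2\big).$$

### More on the learning rate

The benchmark is $(K+\log T)/T$, the rate of least squares on observed components at confidence level $1-T^{-\eta}$.

*Strong signal.* When $\alpha=1$, PCR attains the benchmark for every polynomial growth rate of $p$ and every $r>0$.

*Weak signal.* When $\alpha<1$ and $p\ge2K$, PCR attains it in the worst case if and only if

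$$p^{1-2\alpha}\lesssim K+\log T\qquad\text{and}\qquad p^{2-2\alpha}\lesssim T(K+\log T).$$

For growing $p$, the bound of BGW (n.d.) reaches the benchmark, up to a logarithm, only when $\alpha>2/3$, and (1) does so only when $\alpha\ge1/2$. Neither restriction is intrinsic. Every $\alpha>0$ is admissible when $K$ grows fast enough.

## 5 Proof of Theorem 1

PCR forecasts do not change when $X_t$ is rotated or multiplied by a scalar. We may therefore take $\lambda_K=1$ and write $X_t=(P_t'\Lambda^{1/2},u_t')'$, where $\Lambda=\Lambda_K\succeq I$ and

$$\mathbb EP_tP_t'=I,\qquad\mathbb Eu_tu_t'=\Lambda_R,\qquad\mathbb Eu_tP_t'=0 .$$

Write $X_t'\theta^*=P_t'\vartheta+u_t'\gamma$ and $e_t=Y_t-P_t'\vartheta$. Then $\|\vartheta\|^2+A_K\le\mathbb EY_t^2\lesssim1$, $\mathbb EP_te_t=0$ and $\mathbb Eu_te_t=g:=\Lambda_R\gamma$. Define

$$S=\frac1T\sum_tP_tP_t',\quad G=\frac1T\sum_tu_tP_t',\quad D=\frac1T\sum_tu_tu_t',$$

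$$\xi_P=\frac1T\sum_tP_te_t,\quad\xi_u=\frac1T\sum_tu_te_t-g,\quad\widetilde G=(D-\Lambda_R)\Lambda_R^{1/2}.$$

The proof starts from an exact expression for the excess risk.

**Lemma 1 (Basic decomposition).** *Suppose that*

$$S\succeq(1-\kappa)I,\qquad\|D\|\le1-3\kappa,\qquad\|G\|\le\kappa.\tag{E1}$$

*Then there is a $(p-K)\times K$ matrix $Z$ with $\|Z\|\le\|Z\Lambda\|\le\|G\|/\kappa$ such that*

$$Z\Lambda M=G+DZ,\qquad M:=S+G'Z,\qquad\|M^{-1}\|\le(1-2\kappa)^{-1}.\tag{4}$$

*Moreover, $\hat\theta=(a'\Lambda^{-1/2},a'Z')'$, where $a$ is the least squares coefficient of $Y_t$ on $F_t=P_t+Z'u_t$. The matrix $\Omega=T^{-1}\sum_tF_tF_t'$ satisfies $\Omega\succeq I/2$, and*

$$\Omega(a-\vartheta)=\xi_P+Z'g+Z'\xi_u-(G+DZ)'Z\vartheta,\tag{5}$$

$$R(\hat\theta)-R(\theta^*)-A_K=\|a-\vartheta\|^2+\|\Lambda_R^{1/2}Za\|^2-2g'Za.\tag{6}$$

We avoid bounding the total error of the $K$ estimated components, since that loses a factor $K$. Equation (4) lets us follow $Z$ along a short list of deterministic directions. Put

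$$\mu=\lambda_{K+1},\quad s^2=\frac{K+L}T,\quad\rho=\frac{\tau_1+L\mu}T,\quad\omega=\mu\sqrt{A_K},\quad J=\lceil L/\kappa\rceil .$$

Let $v_j=\Lambda^{-j}\vartheta$ and $g_j=(\Lambda_R/\mu)^jg$, with $g_j=0$ if $\omega=0$. Then $\|v_j\|,\|g_j\|\lesssim1$ and $g_j'\Lambda_Rg_j\le\omega^2$. We need two further sets of bounds. The first is

$$(\|G\|^2+\|\widetilde G\|^2)\,\rho\lesssim\psi.\tag{E2}$$

The second is that, for $0\le j\le2J$,

$$\begin{gathered}\|\xi_P\|+\|(S-I)v_j\|\lesssim s,\qquad\|\xi_u\|+\|Gv_j\|\lesssim\sqrt\rho,\qquad\|\Lambda_R^{1/2}Gv_j\|\lesssim\sqrt\psi,\\ \|G'g_j\|\lesssim\omega s,\qquad\|(D-\Lambda_R)g_j\|\lesssim\omega\sqrt\rho .\end{gathered}\tag{E3}$$

**Proposition 1.** *If A.3 holds and $\psi\lesssim1$, then (E1)–(E3) imply (3).*

**Proposition 2.** *Under the conditions of Theorem 1, (E1)–(E3) hold with probability at least $1-T^{-\eta}$.*

Either signal condition gives $\tau_2\le\tau_1\lesssim T$, so $\psi\lesssim1$. The two propositions therefore prove Theorem 1.

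## 6 Heavy-Tailed Data

**A.1\* (Distribution).** For some $m>4$, every variable $U$ in A.1 satisfies $\|U\|_{L_m}\le C_Z$.

**Theorem 3.** *Fix $m>4$ and $0<\eta<m/4-1$, and put $\ell_*=\ell^{1-2/m}\,T^{2(1+\eta)/m}$. Suppose that $p\le T^{r_p}$ and $K\ell_*\le T$. There are $c,C,C'>0$ such that the following hold for sufficiently large $T$.*

*(i) Under A.1\*, A.2 and A.3, if $\ell_*\tau_1\le cT\lambda_K$, then (3) holds with probability at least $1-T^{-\eta}$.*

*(ii) Take the class in Theorem 2, with A.1 replaced by A.1\* and $C_Z=2\sqrt m$. If $\ell_*p\ge C'T\lambda$, some process in this class has excess risk at least $1/2$ with probability at least $2T^{-\eta}$.*

The dimensions and confidence levels allowed in Theorem 3 of BGW (2026) satisfy the conditions of part (i). Their bound contains a power of $T$ that depends on $m$. Here $m$ affects only the constants and the range of validity.

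## 7 Conclusions

With a sufficiently strong signal, PCR has the same worst-case estimation error for misspecified, dependent and heavy-tailed data as for independent Gaussian data. For the spectra considered by BGW we have found the required signal strength up to a constant.

Three limitations remain. We take $K$ as given. The lower bounds concern PCR, and other procedures may do better. For sub-Gaussian data with $\lambda_K/\lambda_{K+1}$ growing more slowly than every power of $T$, condition (S′) has an extra factor $\log T$ that we have not shown to be necessary.

## Appendix: Proofs

### Proof of Lemma 1

Let $z=\|G\|/\kappa\le1$. If $\|Z\|\le z$, then $\|G'Z\|\le\kappa$, and so

$$\|(S+G'Z)^{-1}\|\le(1-2\kappa)^{-1},\qquad\|G+DZ\|\le\kappa z+(1-3\kappa)z=(1-2\kappa)z .$$

The continuous map $Z\mapsto(G+DZ)(S+G'Z)^{-1}\Lambda^{-1}$ thus sends the ball $\{\|Z\|\le z\}$ into itself. By Brouwer's theorem it has a fixed point, which satisfies (4) and $\|Z\Lambda\|\le z$.

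Let $Q=(\Lambda^{-1/2},Z')'$. By (4),

$$\widehat\Sigma Q=\begin{pmatrix}\Lambda^{1/2}S\Lambda^{1/2}&\Lambda^{1/2}G'\\G\Lambda^{1/2}&D\end{pmatrix}Q=Q\Lambda M .$$

So $\operatorname{col}(Q)$ is a $K$-dimensional invariant subspace of $\widehat\Sigma$. Its eigenvalues are those of $\Lambda M$, and they are at least $1-2\kappa$ because $\|(\Lambda M)^{-1}\|\le(1-2\kappa)^{-1}$. By interlacing, the $(K+1)$th eigenvalue of $\widehat\Sigma$ is at most $\|D\|\le1-3\kappa$. Hence $\operatorname{col}(Q)=\operatorname{col}(\widehat V_K)$. Since $Q'X_t=F_t$, we get $\hat\theta=Qa$.

Next, $\Omega=S+G'Z+Z'G+Z'DZ\succeq(1-3\kappa)I$. Substituting $Y_t-F_t'\vartheta=e_t-u_t'Z\vartheta$ in the normal equations gives (5). Finally, the excess risk is $\|a-\vartheta\|^2+\|\Lambda_R^{1/2}(Za-\gamma)\|^2$, and expanding the second square gives (6). ∎

### Proof of Proposition 1

We use $s^2+\rho^2\lesssim\psi$, $\|\widetilde G\|\le1$ and $(1-2\kappa)^J\le1/T$ throughout. Applying (4) to $v_{j+1}$ gives two forms of one identity:

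$$Zv_j=Gv_{j+1}-Z\Lambda(S-I)v_{j+1}+(D-Z\Lambda G')Zv_{j+1},\tag{7}$$

$$Zv_j=Gv_{j+1}-Z\Lambda(M-I)v_{j+1}+(D-\Lambda_R)Zv_{j+1}+\Lambda_RZv_{j+1}.\tag{8}$$

*Step 1.* We have $\|D-Z\Lambda G'\|\le1-2\kappa$. Iterating (7) $J$ times and using (E3) gives $\|Zv_j\|\lesssim\sqrt\rho+\|G\|s$ for $j\le J$. By (E2), for $j\le J$,

$$(\|G\|+\|\widetilde G\|+\sqrt\rho)\,\|Zv_j\|\lesssim\sqrt\psi,\qquad\|(M-I)v_j\|\lesssim\sqrt\psi.\tag{9}$$

*Step 2.* Multiply (8) by $\Lambda_R^{1/2}$. By (E3) and (9), for $j<J$,

$$\|\Lambda_R^{1/2}Zv_j\|\le C\sqrt\psi+\mu\|\Lambda_R^{1/2}Zv_{j+1}\| .$$

Iterating gives $\|\Lambda_R^{1/2}Z\vartheta\|\lesssim\sqrt\psi$.

*Step 3.* The transpose of (4) gives

$$M'\Lambda Z'g_j=G'g_j+Z'(D-\Lambda_R)g_j+\mu Z'g_{j+1}.$$

By (E2) and (E3), the first two terms have norm at most $C\omega\sqrt\psi$. Also $\mu/(1-2\kappa)\le1-2\kappa$ and $\Lambda\succeq I$. Therefore

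$$\|\Lambda Z'g_j\|\le C\omega\sqrt\psi+(1-2\kappa)\|\Lambda Z'g_{j+1}\| .$$

Iterating gives $\|Z'g_j\|\le\|\Lambda Z'g_j\|\lesssim\Delta:=\omega\sqrt\psi+1/T$ for $j\le J$.

*Step 4.* Multiply (8) by $g_j'$. By (E3), (9) and Step 3, for $j<J$,

$$|g_j'Zv_j|\le C\Delta+\mu|g_{j+1}'Zv_{j+1}| .$$

Iterating gives $|g'Z\vartheta|\lesssim\Delta$.

*Step 5.* By (5),

$$\|a-\vartheta\|\lesssim s+\Delta+\|G\|\sqrt\rho+\|G\|\|Z\vartheta\|\lesssim\sqrt\psi .$$

Steps 2–4 then give $\|\Lambda_R^{1/2}Za\|\lesssim\sqrt\psi$ and $|g'Za|\le|g'Z\vartheta|+\|Z'g\|\|a-\vartheta\|\lesssim\Delta$. Substituting in (6) proves (3). ∎

### Probabilistic tools

We use four published inequalities.

1. *Davydov (1968).* If $U$ and $V$ depend on the process up to time $t$ and from time $t+h$ on, respectively, and $1/a+1/b<1$, then
$$|\operatorname{Cov}(U,V)|\le12\,\alpha_{\rm mix}(h)^{1-1/a-1/b}\|U\|_{L_a}\|V\|_{L_b}.$$
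2. *Freedman's inequality for matrices (Tropp, 2011, Corollary 1.3).* Let $W_i$ be $d_1\times d_2$ martingale differences with $\|W_i\|\le b$. The probability that $\|\sum W_i\|\ge x$, while both $\|\sum\mathbb E_{i-1}W_iW_i'\|$ and $\|\sum\mathbb E_{i-1}W_i'W_i\|$ are at most $v$, is at most $(d_1+d_2)\exp\{-x^2/(2v+2bx/3)\}$.
3. *Hsu, Kakade and Zhang (2012).* Under A.1, a linear function $x_t$ of $X_t$ with covariance $\Gamma$ satisfies $\mathbb P\{\|x_t\|^2>C(\operatorname{tr}\Gamma+y\|\Gamma\|)\}\le e^{-y}$ for all $y>0$.
4. *Davidson and Szarek (2001).* The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

Call an event *negligible* if its probability is at most $CL^CT^{-\eta-1}$. A union of $O(L^C)$ negligible events is negligible.

Let $q=\lceil(HL/C_\alpha)^{1/r}\rceil\asymp\ell$, so that $\alpha_{\rm mix}(q)\le T^{-H}$. The constant $H$ is chosen large, and before $c$. Suppose $V$ depends on the process from time $t+q$ on, and $\mathcal F$ is generated by observations up to time $t$. Davydov's inequality, with $U$ the sign of $\mathbb E(V|\mathcal F)-\mathbb EV$, gives

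$$\mathbb E|\mathbb E(V|\mathcal F)-\mathbb EV|\le12T^{-H/2}\|V\|_{L_2}.$$

Fix any $H_0$ and any collection of at most $T^{H_0}$ such pairs $(V,\mathcal F)$. For large $H$, Markov's inequality shows that outside a negligible event all of them satisfy

$$|\mathbb E(V|\mathcal F)-\mathbb EV|\le T^{-H_0}\|V\|_{L_2}.\tag{10}$$

Since $p\le T^{r_p}$, we can apply (10) entry by entry to moment arrays of any fixed order. Below, $E_t$ denotes an event of the form $\{(Y_t,X_t)\in B\}$ for a deterministic set $B$.

**Lemma 2.** *Let $W_1,\dots,W_n$ be adapted positive semidefinite matrices of order at most $p$, with $\|W_i\|\le b$, and let $\nu\ge0$. Outside a negligible event, if $\mathbb E_{i-1}W_i\preceq\nu I$ for all $i$, then $\|\sum W_i\|\le(1+\kappa/2)n\nu+CLb$.*

*Proof.* The differences $W_i-\mathbb E_{i-1}W_i$ have norm at most $b$. Under the stated condition their predictable variation is at most $nb\nu$. Freedman's inequality bounds their sum by $C(\sqrt{nb\nu L}+Lb)\le\kappa n\nu/2+C'Lb$. ∎

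In the next lemma it is essential that no logarithm multiplies $\operatorname{tr}\Gamma$.

**Lemma 3.** *Let A.2 hold and fix $m>4$. Let $x_t,y_t$ be functions of $(Y_t,X_t)$, of dimensions at most $p$, with*

$$\|w'x_t\|_{L_m}^2\lesssim w'\Gamma w,\qquad\|\tilde w'y_t\|_{L_m}^2\lesssim\tilde w'\widetilde\Gamma\tilde w\qquad\text{for all }w,\tilde w .$$

*Suppose that $\widetilde\Gamma\preceq I$ and $\operatorname{tr}\widetilde\Gamma\le k$, where $k\ge1$. Suppose also that $\|x_t\|\|y_t\|\le b$ on $E_t$ and that $\mathbb P(E_t^c)\le1/T$. Then, outside a negligible event,*

$$\Big\|\frac1T\sum_tx_ty_t'1_{E_t}-\mathbb Ex_ty_t'\Big\|^2\lesssim\frac{\operatorname{tr}\Gamma+kL\|\Gamma\|}T+\Big(\frac{L\ell b}T\Big)^2 .$$

*Proof.* Hölder's inequality gives $\|\mathbb Ex_ty_t'1_{E_t^c}\|^2\lesssim\|\Gamma\|/T$. It therefore suffices to bound the centred sum of the truncated terms.

Cut the sample into consecutive blocks of length $q$, the last possibly shorter, and treat the odd and even blocks separately. Let $B_1,\dots,B_n$, with $n\le T/q$, be the centred block sums of one parity. Let $\mathbb E_i$ condition on the sample up to the end of the $i$th of these blocks. We have $\|B_i\|_F\le b_0:=2qb$. Since $\sum_h\alpha_{\rm mix}(h)^{1-4/m}<\infty$, Davydov's inequality gives

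$$\mathbb E(w'B_i\tilde w)^2\lesssim q\,(w'\Gamma w)(\tilde w'\widetilde\Gamma\tilde w).$$

Put $W_i=B_i-\mathbb E_{i-1}B_i$. Apply (10) to the entries of $B_i$ and their pairwise products. Outside a negligible event we get, for every $i$, that $\|\mathbb E_{i-1}B_i\|\le b_0/T$ and

$$\mathbb E_{i-1}(w'W_i\tilde w)^2\le(w'\Gamma_0w)(\tilde w'\widetilde\Gamma_0\tilde w)\quad\text{for all }w,\tilde w.\tag{11}$$

Here $\Gamma_0=Cq\Gamma+b_0^2(pT)^{-1}I$ and $\widetilde\Gamma_0=\widetilde\Gamma+p^{-1}I$, so $\|\widetilde\Gamma_0\|\le2$ and $\operatorname{tr}\widetilde\Gamma_0\le2k$. Condition (11) is predictable. Setting $W_i=0$ when it fails, we may assume that it always holds. The $W_i$ remain martingale differences, with $\|W_i\|_F\le2b_0$.

Let $N_i=\sum_{j\le i}W_j$ and $|N|_*=\max(\|N\|,\|N\|_F/\sqrt k)$. Fix $x>0$. Let $\sigma$ be the first $i$ with $|N_i|_*>x$, or $n$ if there is none. Then

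$$N_\sigma'N_\sigma=\sum_{i\le\sigma}W_i'W_i+\sum_{i\le\sigma}(N_{i-1}'W_i+W_i'N_{i-1}).\tag{12}$$

By (11), $\mathbb E_{i-1}W_i'W_i\preceq(\operatorname{tr}\Gamma_0)\widetilde\Gamma_0$. Apply Lemma 2 to $W_i'W_i$ and to its trace. Both the norm of the first sum in (12) and its trace divided by $k$ are at most $C(n\operatorname{tr}\Gamma_0+Lb_0^2)$.

For $i\le\sigma$ and $N=N_{i-1}$, (11) also gives

$$\mathbb E_{i-1}W_i'NN'W_i\preceq\operatorname{tr}(N'\Gamma_0N)\,\widetilde\Gamma_0\preceq2k\|\Gamma_0\|x^2I,$$

$$\mathbb E_{i-1}N'W_iW_i'N\preceq(\operatorname{tr}\widetilde\Gamma_0)\,N'\Gamma_0N\preceq2k\|\Gamma_0\|x^2I,$$

$$\mathbb E_{i-1}(\operatorname{tr}N'W_i)^2\le\|\Gamma_0\|\,\|N\|_F^2\operatorname{tr}\widetilde\Gamma_0\le2k^2\|\Gamma_0\|x^2 .$$

The last line follows by expanding the trace in an eigenbasis of $\widetilde\Gamma_0$ and using the Minkowski and Cauchy–Schwarz inequalities.

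Apply Freedman's inequality to the stopped martingale $\sum_{i\le\sigma}N_{i-1}'W_i$ and to its trace divided by $k$. Both have increments bounded by $2xb_0$. Outside a negligible event,

$$|N_\sigma|_*^2\lesssim n\operatorname{tr}\Gamma_0+Lb_0^2+x\big(\sqrt{nkL\|\Gamma_0\|}+Lb_0\big).$$

Take $x^2$ to be a large multiple of $n\operatorname{tr}\Gamma_0+nkL\|\Gamma_0\|+L^2b_0^2$. Then $|N_\sigma|_*\le x$, which forces $\sigma=n$ and $\|N_n\|\le x$. Finally, $x^2\lesssim T(\operatorname{tr}\Gamma+kL\|\Gamma\|)+(L\ell b)^2$, since we may assume $k\le p$. ∎

**Lemma 4.** *Let A.2 hold. Each of the following bounds holds outside a negligible event.*

*(i) If $\|u_t\|^2\le b$ on $E_t$, then $\|T^{-1}\sum_tu_tu_t'1_{E_t}\|\le(1+\kappa/2)\mu+CL\ell b/T$.*

*(ii) Under A.1, $\|D\|\lesssim\ell\rho+LT^{\varepsilon/2}\mu$.*

*Proof.* Split the dates into the $q$ residue classes modulo $q$. Each has at most $n=\lceil T/q\rceil$ elements.

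(i) Along each class, (10) bounds the conditional mean of $u_tu_t'1_{E_t}$ by $(\mu+b/T)I$. Apply Lemma 2 and sum over the classes.

(ii) Let $u_{(1)},u_{(2)},\dots$ be the observations in one class. Let $\Pi_i$ project on the span of $u_{(1)},\dots,u_{(i-1)}$, and put $w_i=\Pi_iu_{(i)}$. The Gram–Schmidt residuals $u_{(i)}-w_i$ are mutually orthogonal, so

$$\Big\|\sum_iu_{(i)}u_{(i)}'\Big\|\le2\max_t\|u_t\|^2+2\Big\|\sum_iw_iw_i'\Big\|.\tag{13}$$

By the third inequality above, $\max_t\|u_t\|^2\lesssim T\rho$ outside a negligible event.

Fix an integer $k\ge2(\eta+2)/\varepsilon$ and expand $\|w_i\|^{2k}=(u_{(i)}'\Pi_iu_{(i)})^k$ into at most $p^{2k}$ terms. Each is a product of entries of $\Pi_i$, bounded by one, and a monomial in $u_{(i)}$ with $L_2$ norm at most $C\mu^k$. By Davydov's inequality, replacing $u_{(i)}$ with an independent copy changes the expectation by at most $Cp^{2k}T^{-H/2}\mu^k\le\mu^k$, for large $H$.

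For the independent copy, Minkowski's inequality and $\operatorname{rank}\Pi_i\le n$ bound the expectation by $C(n\mu)^k$. Markov's inequality then gives $\max_i\|w_i\|^2\le b:=n\mu T^{\varepsilon/2}$ outside a negligible event.

By (10), also $\mathbb E_{i-1}w_iw_i'=\Pi_i\,\mathbb E_{i-1}(u_{(i)}u_{(i)}')\,\Pi_i\preceq2\mu I$. Lemma 2, applied to $w_iw_i'1\{\|w_i\|^2\le b\}$, gives $\|\sum_iw_iw_i'\|\lesssim Lb$. Sum (13) over the $q$ classes and divide by $T$. ∎

### Proof of Proposition 2

Apply Lemma 3, with $m=8$, to the pairs $(x_t,y_t)$ below. Take $E_t=\{\|x_t\|\|y_t\|\le b\}$ with $b^2=C(\operatorname{tr}\Gamma+L\|\Gamma\|)(k+L)$. By the sub-Gaussian tail bounds, all the $E_t$ occur outside a negligible event. Therefore

$$\Big\|\frac1T\sum_tx_ty_t'-\mathbb Ex_ty_t'\Big\|^2\lesssim\frac{\operatorname{tr}\Gamma+kL\|\Gamma\|}T+\frac{\operatorname{tr}\Gamma+L\|\Gamma\|}T\cdot\frac{L^2\ell^2(k+L)}T.\tag{14}$$

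If $k\le K$, then by A.4 the first summand absorbs the second.

*The bounds (E3).* Take $k=1$, with $x_t\in\{P_t,u_t,\Lambda_R^{1/2}u_t\}$ and $y_t\in\{e_t,P_t'v_j,u_t'g_j/\omega\}$, omitting the last choice if $\omega=0$. For the three choices of $x_t$, (14) is at most a constant times $s^2$, $\rho$ and $\psi$, respectively. There are $O(L)$ pairs, so (E3) follows.

*The matrices $S$ and $G$.* Take $y_t=P_t$ and $k=K$. This gives

$$\|S-I\|^2\lesssim KL/T=o(1),\qquad\|G\|^2\lesssim\rho+KL/T=o(1).$$

Since $KL^2\le T$, we have $\rho KL/T\le\rho^2+K/T$. Hence $\|G\|^2\rho\lesssim\psi$.

*The matrix $\widetilde G$.* Take $x_t=u_t$, $y_t=\Lambda_R^{1/2}u_t$ and $k=1+\tau_2$. Then

$$\|\widetilde G\|^2\rho\lesssim\rho^2+L\mu\rho\,\frac{\tau_2}T+(L\ell\rho)^2\,\frac{\tau_2+L}T .$$

Under (S′) we have $L\ell\rho\lesssim1$, so the right side is at most $C\psi$. Under (S) we have $\tau_2/T\le\mu\rho$ and $\mu\le T^{-\varepsilon}$, so it is at most $C\rho^2$. This proves (E2).

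*The matrix $D$.* Under (S), Lemma 4(ii) gives $\|D\|\le Cc+o(1)$. Under (S′), Lemma 4(i) with $b=CT\rho$ gives $\|D\|\le1-7\kappa/2+Cc+o(1)$. In both cases (E1) holds once $c$ is small.

The union of the excluded events is negligible, so its probability is at most $T^{-\eta}$ for large $T$. ∎

### Proof of Theorem 2

Let $d=p-K\ge p/2$. We use the fact that $\mathbb P(\chi_j^2\ge j/4)\ge1/2$ for every $j\ge1$.

**(i)** Let the $X_t$ be i.i.d. $N(0,\operatorname{diag}(\lambda I_K,I_d))$. After the normalization of Section 5,

$$\Lambda=I,\qquad\mu=1/\lambda\le1/2,\qquad\tau_1=\mu d=o(T),\qquad\tau_2=\mu\tau_1 .$$

Given $P_1,\dots,P_T$, the matrix $G$ is distributed as $\sqrt{\mu/T}\,NS^{1/2}$, with $N$ a $d\times K$ standard Gaussian matrix. The Gaussian singular value bound and $K\le d$ give

$$\|S-I\|=o_P(1),\qquad\|D\|\le1/2+o_P(1),\qquad\|G\|=O_P(\sqrt{\tau_1/T}).$$

So, with probability $1-o(1)$, (E1) holds with $\kappa=1/8$ and $\|\Omega\|\le3$.

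First let the $Y_t$ be i.i.d. $N(0,1)$ and independent of the predictors. Given the predictors, $a\sim N(0,\Omega^{-1}/T)$, and the excess risk is at least $\|a\|^2$. For large $T$,

$$\mathbb P\{\chi_K^2\ge\max(K/4,\eta L)\}\ge\min\{1/2,\ \mathbb P(\chi_1^2\ge\eta L)\}\ge4T^{-\eta}.$$

Hence the excess risk is at least $c(K+L)/T$ with probability at least $2T^{-\eta}$.

Next let $Y_t=P_{1t}$. Then $\hat\theta$ is the orthogonal projection of $\theta^*$ on $\operatorname{col}(Q)$, so $a=(I+B)^{-1}\vartheta$ with $B=Z'Z\preceq I$ and $\|\vartheta\|=1$. By (6), the excess risk is

$$\vartheta'(B^2+\mu B)(I+B)^{-2}\vartheta\ge\tfrac14\big(\|Z\vartheta\|^4+\mu\|Z\vartheta\|^2\big).$$

Here $v_j=\vartheta$ for all $j$, so (7) gives $2\|Z\vartheta\|\ge\|G\vartheta\|-\|G\|\|S-I\|/\kappa$. Conditionally, $\|G\vartheta\|^2$ is distributed as $\mu S_{11}\chi_d^2/T$. Thus $\|Z\vartheta\|^2\ge\tau_1/(20T)$ with probability at least $1/2-o(1)$. On this event the excess risk is at least $c\{(\tau_1/T)^2+\tau_2/T\}$.

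Both targets have $A_K=0$. Choosing the one with the larger lower bound proves (i).

**(ii)** In this part we do not normalize $\lambda_K$. Let the $P_t$ be i.i.d. $N(0,I_K)$. Let $\{u_t\}$ be independent of them, with identity covariance. Put

$$X_t=\big(4\sqrt\lambda P_{1t},\dots,4\sqrt\lambda P_{K-1,t},\ \sqrt\lambda P_{Kt},\ u_t'\big)',\qquad Y_t=P_{Kt}.$$

*A large idiosyncratic eigenvalue makes PCR fail.* Condition on any path of $u_t$ with $\|D\|\ge16\lambda$. Let $w$ be a leading unit eigenvector of $D$ and $f_t=w'u_t/\|D\|^{1/2}$. Then $T^{-1}\sum_tf_t^2=1$ and $T^{-1}\sum_tf_tP_t\sim N(0,I/T)$.

Recall that $K=o(T)$. With conditional probability $1-o(1)$, uniformly in the path, $S_{KK}\le2$ and the sample second-moment matrix of $(P_{1t},\dots,P_{K-1,t},f_t)$ is at least $I/2$. On this event the min-max principle gives $\hat\lambda_K\ge8\lambda$ for the $K$th eigenvalue of $\widehat\Sigma$.

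Let $\widehat\Pi=\widehat V_K\widehat V_K'$. Then $\hat\theta=\widehat\Pi\theta^*$ and $\widehat\Pi\preceq\widehat\Sigma/\hat\lambda_K$. Hence $\widehat\Pi_{KK}\le1/4$, and

$$R(\hat\theta)-R(\theta^*)\ge(1-\widehat\Pi_{KK})^2>1/2.\tag{15}$$

*Construction of $u_t$.* Let $k=\lfloor(L/(4C_\alpha))^{1/r}\rfloor\asymp\ell$ and $\pi=T^{-1/2}$. Mark each integer independently with probability $\pi$. Independently of the marks, let $N_t$ be i.i.d. $N(0,I_d)$. Let $n(t)$ be the latest marked date in $(t-k,t]$, or $t$ if there is none. Set $u_t=N_{n(t)}$. This process is stationary with $N(0,I_d)$ marginals, so A.1 holds.

Observations at least $k$ periods apart depend on disjoint sets of innovations, so $\alpha_{\rm mix}(h)=0$ for $h\ge k$. For $1\le h<k$, erase all marks at dates $t\le0$. The modified future is independent of the original past. It differs from the original future with probability at most $k\pi$. Hence

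$$\alpha_{\rm mix}(h)\le k\pi\le T^{-1/4}\le\exp(-C_\alpha h^r),$$

and A.2 holds.

Consider $\lfloor T/k\rfloor$ disjoint blocks of length $k$. Each has, independently and with probability at least $\pi/4$, a mark at its first date $t_0$, no other mark, and $\|N_{t_0}\|^2\ge d/4$. Since $T\pi/k\to\infty$, such a block exists with probability $1-o(1)$. The vector $u_t$ is constant on it, so

$$\|D\|\ge\frac{kd}{4T}\ge16\lambda$$

when $C'$ is large. Now (15) completes the proof. ∎

### Proof of Theorem 3

**(i)** Normalize $\lambda_K=1$. We have $\psi\lesssim1$, $\rho\ell_*\lesssim1$ and $L^2\le\ell_*$. By Proposition 1 it suffices to verify (E1)–(E3).

*The bounds (E3).* Use the same $O(L)$ pairs as in Proposition 2. Let $B_1=T^{1/4}(L\ell)^{-1/2}$ and

$$E_t=\{\|x_t\|^2\le B_1^2\operatorname{tr}\Gamma,\ |y_t|\le B_1\}.$$

Minkowski's and Markov's inequalities give $\mathbb P(E_t^c)\lesssim B_1^{-m}$. As $\eta<m/4-1$, all these events occur with probability $1-o(T^{-\eta})$. With $b=B_1^2\sqrt{\operatorname{tr}\Gamma}$ we have $(L\ell b/T)^2=\operatorname{tr}\Gamma/T$. Lemma 3 therefore gives (E3).

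*Exceptional dates.* With the convention $0/0=0$, define

$$\zeta_t^2=\frac{\|P_t\|^2}K+\frac{\|u_t\|^2}{\tau_1}+\frac{\|\Lambda_R^{1/2}u_t\|^2}{\tau_2},\qquad B_2=T^{(1+3\eta/4)/m}.$$

Then $\|\zeta_t\|_{L_m}\lesssim1$ and $L\ell B_2^2=o(\ell_*)$. Call $t$ exceptional if $\zeta_t>B_2$. The probability that two exceptional dates lie at least $q$ apart is at most

$$T^2\big(CT^{-2-3\eta/2}+T^{-H}\big)=o(T^{-\eta}).$$

Outside this event, the exceptional dates lie in at most two of the consecutive blocks of length $q$.

The sum of $\zeta_t^2$ over a block has $L_{m/2}$ norm at most $Cq$. By Markov's inequality and a union bound, with probability at least $1-T^{-\eta}/2$ every block sum is at most $Cq(T^{1+\eta}/q)^{2/m}\lesssim\ell_*$. On the intersection of the two events,

$$\sum_{t\text{ exceptional}}\zeta_t^2\lesssim\ell_*.\tag{16}$$

*The bounds (E1) and (E2).* Apply Lemmas 3 and 4(i) with $E_t=\{\zeta_t\le B_2\}$. For $S$, $D$, $G$ and $\widetilde G$ we may take $b$ equal to $B_2^2$ times $K$, $\tau_1$, $\sqrt{\tau_1K}$ and $\sqrt{\tau_1\tau_2}$, respectively. The exceptional dates add a positive semidefinite matrix to $S$, and (16) bounds their contribution to the other three matrices. We obtain

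$$S\succeq(1-o(1))I,\qquad\|D\|\le(1+\kappa/2)\mu+C\tau_1\ell_*/T,$$

$$\|G\|^2\lesssim\rho+\frac{KL}T+\frac{\tau_1K\ell_*^2}{T^2},\qquad\|\widetilde G\|^2\lesssim\rho+\frac{\tau_2L}T+\frac{\tau_1\tau_2\ell_*^2}{T^2}.$$

Since $K\ell_*\le T$ and $\tau_1\ell_*\le cT$, (E1) holds for small $c$. Multiplying the last two bounds by $\rho$ and using $\rho L\le\rho\ell_*\lesssim1$ gives (E2). The total failure probability is at most $T^{-\eta}/2+o(T^{-\eta})$.

**(ii)** Repeat the construction in Theorem 2(ii) with $\pi=16T^{-1-\eta}$. Let $\phi_t=(k\pi)^{-1/m}$ if $(t-k,t]$ contains a mark, and $\phi_t=1$ otherwise. Set $u_t=\phi_tN_{n(t)}/\|\phi_t\|_{L_2}$.

We have $1\le\mathbb E\phi_t^2\le\mathbb E\phi_t^m\le2$. So $u_t$ has identity covariance and A.1\* holds with $C_Z=2\sqrt m$. The verification of A.2 is unchanged.

Consider the event that $\{1,\dots,T\}$ contains exactly one mark, at a date $t_0\le T-k+1$, and that $\|N_{t_0}\|^2\ge d/4$. Its probability is at least

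$$(T-k+1)\,\pi(1-\pi)^T/2\ge4T^{-\eta}.$$

On this event,

$$\|D\|\ge\frac{k(k\pi)^{-2/m}d}{8T}\ge\frac{c\,\ell_*p}T\ge16\lambda$$

when $C'$ is large. The claim follows from (15). ∎

## References

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235, 1893–1916.

Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *Journal of Machine Learning Research*, 22.

Brownlees, C., Guðmundsson, G. S. and Wang, Y. (n.d.). Performance of empirical risk minimization for principal component regression. Presentation slides.

Brownlees, C., Guðmundsson, G. S. and Wang, Y. (2026). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606, version of July 2026.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

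Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13, 691–696.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52).

Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

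Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics*, 168, 244–258.

Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 15, 727–764.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 262–270.

Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.

Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2023). The noise level in linear regression with dependent data. arXiv:2305.11165.
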